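# Storage Capacity of Fully Trained Softmax Attention: One Layer versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

How many random labels can an attention layer memorize when its queries and keys are trained, and does a longer context help? We answer both questions for Gaussian sequences of $L\ge d$ tokens in dimension $d\to\infty$. For a slowly vanishing output margin, a layer of $H$ softmax heads, each with $P$ unconstrained query–key weights, has a sharp interpolation threshold at $\frac12HP\log_2\log L$ samples. This covers learned queries ($P=d$) and full query–key matrices ($P=d^2$). For one head, the optimal training error above the threshold converges to Shannon's distortion–rate function. For one head with a learned query, both results hold with no margin at all. A second layer changes the dependence on the context exponentially: two one-head layers with $O(d^2)$ weights fit all but a vanishing fraction of $(1-o(1))\,d^2\log_2L$ random labels.

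## Introduction

The storage capacity of a classifier is the number of randomly labelled random inputs that it can fit. It locates the interpolation threshold and measures how much information each weight holds. For the perceptron, the answer is two labels per weight (Cover, 1965; Gardner, 1988).

For attention there is a further variable, because the same weights process sequences of any length $L$. In the worst case, the VC dimension of hard attention grows like $\log L$ (Yang et al., 2026). This does not determine what happens on typical data. Nor does it cover the softmax, for which the general algebraic bounds on unbounded weights are polynomial in $L$. A formula for typical data has been proposed when the query is frozen, so that training is convex (Barnfield et al., 2025). To our knowledge, even the order of growth in $L$ was unknown once the attention weights are trained.

We determine this growth and its leading constant. Our **main contributions** are the following.

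- One softmax layer stores $\frac12\log_2\log L$ bits per query–key weight, and the capacities of its heads add. No bound is placed on these weights, so every temperature is allowed.
- A single head is an asymptotically optimal lossy code for the labels. This gives its optimal training error at every load.
- For one head with a learned query, we remove the margin altogether.
- Two layers store at least of order $\log L$ bits per weight. The doubly logarithmic law is therefore specific to depth one.

### Related works

**Capacity on random data ---** The closest prediction is due to Rubin et al. (2010). Using extreme value heuristics and replicas, they obtained a capacity of $\log\log K/(2\log2)$ per synapse for a neuron that thresholds its maximal potential over $K$ time windows. Their argument, which resolves weights at scale $1/\sqrt{\log K}$, is also the right intuition here. Attention has in addition a free temperature, separate readouts, input-dependent queries and several heads. Barnfield et al. (2025) conjecture the capacity of a frozen-query head in a sparse-signal model, and we use their Gaussian representation of the attention output in Appendix D. Giorlandino et al. (2026) obtain sharp thresholds for linear associative memories.

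**Memorization by transformers ---** Mahdavi et al. (2024) show that $H$ heads can memorize $\Omega(HL)$ examples when $L<d$. Kajitsuka and Sato (2025) give deep constructions that are optimal up to logarithmic factors. These works do not locate a threshold for one layer.

**Worst-case complexity ---** Norm-based bounds depend weakly or not at all on $L$ (Edelman et al., 2022; Trauger and Tewari, 2024), but they diverge with the query–key norm. The norm-free bound of Karpinski and Macintyre (1997) is polynomial in the number of exponentials evaluated. See Dooley et al. (2026) for VC bounds on real-valued transformers.

## 1 Problem setup

### 1.1 Random labels on Gaussian sequences

An input $\omega=(X,z)$ consists of a context $X\in\mathbb R^{L\times d}$, with independent rows $x_k\sim\mathcal N(0,I_d)$, and a query token $z\in\mathbb R^p$. We treat two cases together:

- a **learned query**, where $p=1$ and $z=1$, as for a `[CLS]` token;
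- a **token query**, where $p=d$ and $z\sim\mathcal N(0,I_d)$ is independent of $X$.

We observe $n$ independent inputs $\omega_i$. Their labels $y_i\in\{\pm1\}$ are uniform and independent of everything else.

### 1.2 The attention layer

The layer computes
$$F_\theta(\omega)=b+\sum_{h=1}^H\langle w_h,\mu(W_hz)\rangle,\qquad \mu(q)=X^\top\mathsf{softmax}(Xq).\tag{1}$$
The bias $b$ and the query–key matrices $W_h\in\mathbb R^{d\times p}$ are arbitrary. The readouts satisfy $\|w_h\|\le1$. The optimal training error at margin $\gamma\ge0$ is
$$\mathcal E^*_\gamma=\min_\theta\frac1n\#\{i:y_iF_\theta(\omega_i)\le\gamma\}.$$
At $\gamma=0$ the constraint on the readouts is immaterial. We write
$$P=dp,\qquad\Gamma=\sqrt{\log L},\qquad n_\star=HP\log_2\Gamma=\tfrac12HP\log_2\log L.$$

**Assumption 1 (High-dimensional, long-context limit).** We let $d\to\infty$ with any $L\ge d$. The number of heads $H$ and the load $\alpha>0$ are fixed, and $n=\lfloor\alpha n_\star\rfloor$.

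### 1.3 Two baselines

If the $W_h$ are frozen, (1) is a linear classifier on $Hd$ features, and its capacity is at most $(2+o(1))Hd$. If the $W_h$ are trained but the softmax is replaced by the identity, the output is quadratic in the parameters. Warren's bound, recalled in Appendix A, then gives capacity $O(HP)$. In both cases the capacity per weight is bounded uniformly in $L$.

## 2 Capacity of one layer

### 2.1 Threshold and optimal training error

Let $\mathsf h_2$ be the binary entropy in bits. Define $\mathcal D(\alpha)\in[0,\frac12)$ by
$$\mathsf h_2(\mathcal D(\alpha))=\max\{0,1-1/\alpha\}.$$
This is the least Hamming distortion at which $n$ random bits can be described with $n/\alpha$ bits. It is positive exactly when $\alpha>1$.

**Theorem 1 (Capacity of a trained layer).** *Under Assumption 1, let $\gamma\to0$ with $\log(1/\gamma)=o(\log\log L)$.*

1. *If $\alpha<1$, then $\mathcal E^*_\gamma=0$ with probability tending to one.*
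2. *If $\alpha>1$, then $\mathcal E^*_\gamma\ge\mathcal D(\alpha)-o_{\mathbb P}(1)$.*
3. *If $H=1$, then $\mathcal E^*_\gamma\to\mathcal D(\alpha)$ in probability.*

The proof is in Appendices B and C. The two largest of $L$ standard Gaussian scores differ by about $1/\Gamma$. A relative change of the query much larger than $1/\Gamma$ therefore selects a new token, which carries a fresh value. Conversely, a much smaller change barely moves the output at any temperature (Lemma 1). Each query–key weight thus has about $\Gamma$ useful values.

### 2.2 Removing the margin

Without a margin, a head can spread its attention and decide by fluctuations as small as $L^{-1/2}$. The next result shows that this does not help.

**Theorem 2 (Small and zero margins).** *Under Assumption 1, the following hold.*

1. *For one head with a learned query, all three conclusions of Theorem 1 hold at $\gamma=0$.*
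2. *For either type of query, suppose that $H=1$ and $\gamma=0$, or that $H$ is arbitrary and $\gamma=L^{-K}$ for a fixed $K>0$. Then $\mathcal E^*_\gamma=0$ with probability tending to one if $\alpha<1$. For every $\alpha$, we have $\mathcal E^*_\gamma\ge\mathcal D(\alpha/C_0)-o_{\mathbb P}(1)$, where $C_0$ is an absolute constant.*

In particular, the classifier $\operatorname{sign}(\langle w,X^\top\mathsf{softmax}(Xq)\rangle+b)$, with arbitrary real $q,w,b$, has capacity $(\frac12+o(1))\,d\log_2\log L$. The proof is in Appendix D.

## 3 The effect of a second layer

Take token queries, and embed the input in $\mathbb R^{2d+1}$ as $\bar x_0=(0,z,1)$ and $\bar x_k=(x_k,0,0)$. Apply one residual self-attention head,
$$\bar x_k^+=\bar x_k+V\sum_{j=0}^La_{kj}\bar x_j,\qquad(a_{kj})_j=\mathsf{softmax}\big((\langle\bar x_k,Q\bar x_j\rangle)_j\big).$$
Then apply (1) with one head, context $\bar x_1^+,\dots,\bar x_L^+$ and query token $\bar x_0^+$. This network has $O(d^2)$ weights and no feed-forward block.

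**Theorem 3 (Two layers).** *Let $d\to\infty$, $L\ge d$ and $\gamma\to0$. If $n=\lfloor\alpha d^2\log_2L\rfloor$ with fixed $\alpha\in(0,1)$, the optimal training error of this network at margin $\gamma$ tends to zero in probability.*

The proof is in Appendix E. A single layer favours extreme scores, whose spacing is $1/\Gamma$. Two layers can select the score closest to zero, where the spacing is $1/L$. The factor $\log L$ from worst-case theory thus appears on random data at depth two, but not at depth one.

## Conclusion

Training the queries and keys makes the capacity per weight of an attention layer diverge with the context, at the rate $\frac12\log_2\log L$. A second layer raises it to at least a constant times $\log L$. These results are asymptotic, and they concern the existence of weights rather than efficient training. At zero margin, we have not determined the constant for token queries or the order for several heads.

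## References

- N. Barnfield, H. Cui, Y. M. Lu (2025). High-dimensional analysis of single-layer attention for sparse-token classification. arXiv:2509.25153.
- T. Cover (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*
- G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, A. Pillay (2026). VC dimension and expressivity of real-valued transformers. arXiv:2609.31999.
- B. Edelman, S. Goel, S. Kakade, C. Zhang (2022). Inductive biases and variable creation in self-attention mechanisms. *ICML*.
- A. Frieze (1990). On the independence number of random graphs. *Discrete Math.*
- E. Gardner (1988). The space of interactions in neural network models. *J. Phys. A*.
- A. Giorlandino, S. Goldt, A. Maillard (2026). Factual recall in linear associative memories: sharp asymptotics and mechanistic insights. arXiv:2605.10795.
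- P. Goldberg, M. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*
- T. Kajitsuka, I. Sato (2025). On the optimal memorization capacity of transformers. *ICLR*.
- M. Karpinski, A. Macintyre (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *JCSS*.
- J. H. Kim, J. Roche (1998). Covering cubes by random half cubes, with applications to binary neural networks. *JCSS*.
- S. Mahdavi, R. Liao, C. Thrampoulidis (2024). Memorization capacity of multi-head attention in transformers. *ICLR*.
- R. Rubin, R. Monasson, H. Sompolinsky (2010). Theory of spike timing based neural classifiers. *Phys. Rev. Lett.*
- J. Trauger, A. Tewari (2024). Sequence length independent norm-based generalization bounds for transformers. *AISTATS*.
- V. Vapnik, A. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*
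- R. Venkataramanan, A. Joseph, S. Tatikonda (2014). Lossy compression via sparse linear regression: performance under minimum-distance encoding. *IEEE Trans. Inf. Theory*.
- H. Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*.
- C. Yang, N. Srebro, Z. Li (2026). Tight sample complexity of transformers. arXiv:2606.09731.

## A Auxiliary results

Norms are Euclidean or Frobenius unless indicated, and $\operatorname{sign}0=1$. Constants $C,c$ may depend on $H$, $\alpha$ and the fixed parameter $\delta$ of Appendix C. Inequalities are asserted for large $d$, and "w.h.p." means with probability tending to one. We write $f_{W,w}(\omega)=\langle w,\mu(Wz)\rangle$. The *gap* of a vector is the difference between its two largest entries.

We use two standard results.

- **Warren's bound** (Warren, 1968; Goldberg and Jerrum, 1995). Any $N$ polynomials of degree at most $r$ in $k\le N$ variables have at most $(8erN/k)^k$ sign patterns, zeros included.
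- **Gaussian hypercontractivity.** Standard normals $g,g'$ with correlation $\rho$ satisfy $\mathbb P(g>t,g'>t)\le\mathbb P(g>t)^{2/(1+|\rho|)}$.

For both types of query and every nonzero matrix $U$,
$$\mathbb E\|Uz\|^2=\|U\|^2,\qquad\mathbb P(\|Uz\|\le t\|U\|)\le2t.\tag{2}$$
For Gaussian $z$ and $\|U\|=1$, the second bound follows from Markov's inequality and $\mathbb Ee^{-a\|Uz\|^2}\le(1+2a)^{-1/2}$, with $a=1/(2t^2)$.

**Lemma 1 (Gaussian scores).** *Let $g\sim\mathcal N(0,I_L)$ and $s(\beta)=\mathsf{softmax}(\beta g)$.*

*(a) The maximum and the gap of $g$ have densities bounded by $C\Gamma$.*

*(b) $\mathbb E(1-\|s(\beta)\|^2)\le\sqrt2\,\Gamma/\beta$.*

*(c) If $\|w\|\le1$, $q\neq0$ and $\|q-q'\|\le\|q\|/2$, then*
$$\mathbb E|\langle w,\mu(q)-\mu(q')\rangle|\le3\Gamma\|q-q'\|/\|q\|.$$

*Proof.* (a) Given the second largest entry $a$, the maximum is a standard normal conditioned to exceed $a$. Its density is at most $1+a_+$, and $\mathbb Ea_+\le C\Gamma$.

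(b) Put $Z(\beta)=\sum_ke^{\beta g_k}$ and $\Lambda=\mathbb E\log Z$. Gaussian integration by parts gives
$$\beta\,\mathbb E(1-\|s\|^2)=\Lambda'(\beta)=\mathbb E\langle s,g\rangle\le\mathbb E\max_kg_k\le\sqrt2\,\Gamma.$$

(c) Since $\log Z$ is convex, $\|s\|^2=Z(2\beta)/Z(\beta)^2$ is nondecreasing in $\beta$. Hence $\Lambda'/\beta$ is nonincreasing, that is, $\Lambda''\le\Lambda'/\beta$.

The Jacobian $J(q)$ of $\mu$ is positive semidefinite. Its expectation is the Hessian of $q\mapsto\Lambda(\|q\|)$, whose eigenvalues are $\Lambda''(\beta)$ and $\Lambda'(\beta)/\beta$ at $\beta=\|q\|$. By Cauchy–Schwarz,
$$\mathbb E|w^\top J(q)u|\le(\mathbb Ew^\top Jw)^{1/2}(\mathbb Eu^\top Ju)^{1/2}\le\sqrt2\,\Gamma\|u\|/\|q\|.$$
Integrate along the segment from $q$ to $q'$. ∎

Call a family of events on inputs **negligible** if
$$\sup_E\mathbb P(E)\to0\qquad\text{and}\qquad\sup_E\#\{i:\omega_i\in E\}=o_{\mathbb P}(n).$$
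Unions of boundedly many events from negligible families form a negligible family. Set $[U]=\max_k|\langle x_k,Uz\rangle|$ and $[w]=\max_k|\langle x_k,w\rangle|$.

**Lemma 2 (Large scores).** *The events $\{[U]>\Gamma^3\|U\|\}$ and $\{[w]>\Gamma^3\|w\|\}$, over all $U$ and $w$, are negligible.*

*Proof.* Each has probability $O(\Gamma^{-2})$ by Markov's inequality. On the sample,
$$\sup_{\|U\|\le1}\sum_i[U](\omega_i)=\max_{(k_i),\,(\epsilon_i)\in\{\pm1\}^n}\Big\|\sum_i\epsilon_ix_{ik_i}z_i^\top\Big\|.$$
Condition on the matrix $\mathbf Z$ with rows $z_i$. Each of these $(2L)^n$ norms has mean at most $\sqrt d\|\mathbf Z\|$ and is a $\|\mathbf Z\|_{\rm op}$-Lipschitz function of standard Gaussians. By Gaussian concentration, the expected maximum is at most
$$\sqrt{nP}+(\sqrt n+\sqrt p)\sqrt{2n\log(2L)}=O(n\Gamma).$$
The uniform frequency is therefore $O_{\mathbb P}(\Gamma^{-2})$. The claim for $w$ is the case $p=1$. ∎

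**Lemma 3 (Rare events).** *Suppose that $\sup_E\mathbb P(E)\to0$, and that the family cuts at most $(\Gamma N/P)^{CP}$ subsets from any $N\ge n$ inputs. Then it is negligible. The second condition holds in particular for families of at most $\Gamma^{CP}$ events.*

*Proof.* We use the ghost sample of Vapnik and Chervonenkis (1971). Put $\eta=\max\{\sup_E\mathbb P(E),1/\Gamma\}$ and draw $\lceil n/\eta\rceil$ further inputs. Suppose some $E$ contains $\varepsilon n$ original inputs. With conditional probability at least $1/2$, it contains at most $4n$ inputs of the pooled sample.

Given the unordered pooled sample, a fixed subset of size at most $4n$ contains $\varepsilon n$ original inputs with probability at most $2^n(4\eta)^{\varepsilon n}$. There are $\Gamma^{O(P)}=e^{O(n)}$ subsets to consider, and $\eta\to0$. ∎

**Lemma 4 (Codes).** *Fix $a>0$ and let $n\to\infty$.*

*(a) Suppose that a list of at most $2^{n/a+o(n)}$ label vectors is determined by the inputs. Then $y$ is at Hamming distance at least $(\mathcal D(a)-o_{\mathbb P}(1))n$ from the list.*

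*(b) Consider a finite family of at least $2^{n/a}$ events on labelled inputs. Suppose that, uniformly, they have probabilities $\frac12+o(1)$ and pairwise intersections of probability $\frac14+o(1)$. Then the smallest empirical frequency is at most $\mathcal D(a)+o_{\mathbb P}(1)$.*

*Proof.* For $D<1/2$, a Hamming ball of radius $Dn$ has uniform measure $v=2^{-n(1-\mathsf h_2(D))+o(n)}$. A union bound gives (a).

For (b) we combine the second moment with concentration, as in Frieze (1990). Fix $D\in(\mathcal D(a),\frac12)$ and let $N$ be the number of events, so that $Nv\ge1$. Let $Y$ count the events of frequency at most $D$. The indicator strings of one event, or of two distinct events, have probability mass functions within a factor $e^{o(n)}$ of uniform. Hence
$$\mathbb P(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge e^{-o(n)}\frac{(Nv)^2}{Nv+(Nv)^2}=e^{-o(n)}.$$
Changing one sample changes the smallest count by at most one. McDiarmid's inequality then shows that this count is at most $Dn+o_{\mathbb P}(n)$. ∎

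## B Proof of Theorem 1, part 2

Let $B=\Gamma^6$. Take maximal $\Gamma^{-8}$-separated subsets, containing $0$, of the balls $\{\|W\|\le B\}$ and $\{\|w\|\le1\}$. Each has at most $\Gamma^{15P}$ points. Given $(W,w)$, let $\bar W$ be the projection of $W$ on the first ball. Let $W^1,w^1$ be the net points nearest to $\bar W,w$.

**Lemma 5 (Fine net).** *Outside a negligible family of events, $|f_{W,w}-f_{W^1,w^1}|\le C\Gamma^{-2}$. If $\|W\|>B$, then also $|f_{W,w}-\langle w,x_\kappa\rangle|\le e^{-\Gamma^3/2}$, where $\kappa$ is the index of the largest entry of $XW^1z$.*

*Proof.* By Lemma 2 we may assume $[\bar W-W^1]\le\Gamma^{-5}$, $[w-w^1]\le\Gamma^{-5}$ and $[w]\le\Gamma^3$. The softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$, so $|f_{\bar W,w}-f_{W^1,w^1}|\le3\Gamma^{-2}$.

Now let $\|W\|>B$. By (2) and Lemma 1(a), the gap of $XW^1z$ is below $\Gamma^3$ with probability at most
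$$\mathbb P(\|W^1z\|\le\Gamma^5)+C\Gamma\cdot\Gamma^{-2}=O(1/\Gamma).$$
These events are negligible by Lemma 3. Outside them, $X\bar Wz$ and $XWz$ have maximizer $\kappa$ and gap at least $\Gamma^3-1$. Both softmax vectors are then within $2Le^{1-\Gamma^3}$ in $\ell_1$ of the $\kappa$-th basis vector. Since $L=e^{\Gamma^2}$, both claims follow. ∎

The fine net has the right order of entropy. To obtain the constant, we coarsen it. Its nonzero points lie in $O(\log\Gamma)$ dyadic shells. Covering each shell, we assign to every $W^1$ a matrix $W^0$ with
$$\|W^1-W^0\|\le\gamma^8\|W^1\|/\Gamma,$$
taken from a set of size $O(\log\Gamma)(C\Gamma/\gamma^8)^P=\Gamma^{(1+o(1))P}$.

For $W^1\ne0$, (2) shows that $\|(W^1-W^0)z\|\le\gamma^4\|W^1z\|/\Gamma$ with probability $1-O(\gamma^2)$. Lemma 1(c) and Markov's inequality give
$$\mathbb P\big(|f_{W^1,w^1}-f_{W^0,w^1}|>\gamma^2\big)=O(\gamma^2).$$
There are $\Gamma^{O(P)}$ such events, so they are negligible.

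Thus, uniformly in $\theta$ and on all but $o_{\mathbb P}(n)$ samples, $F_\theta$ is within $C(\gamma^2+\Gamma^{-2})<\gamma$ of $b+\sum_hf_{W_h^0,w_h^1}$. For fixed $(W^0_h)_h$, this function is linear in $Hd+1$ parameters. It realizes $e^{o(n)}$ label vectors, because $n/d\to\infty$. Over all $(W_h^0)_h$ we obtain a list of $2^{n_\star+o(n)}$ vectors. Lemma 4(a) completes the proof. ∎

## C Proof of Theorem 1, parts 1 and 3

Fix $\delta\in(0,1/5)$. Split each token into $d_1=\lfloor(1-\delta)d\rfloor$ key coordinates, $H$ value coordinates $v_{k,1},\dots,v_{k,H}$, and $d_2=d-d_1-H$ spare coordinates $\xi_k$. Set $b=0$ and let $w_h$ read the $h$-th value coordinate. Matrices acting on one block are padded with zeros.

Multiplying $W_h$ by a large constant makes the softmax converge to the argmax on every sample with a unique maximizer. It therefore suffices to reach margin $2\gamma$ with hard attention. For this purpose we may replace $z$ by $\hat z=z/\|z\|$.

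### C.1 A code of query–key matrices

**Lemma 6.** *If $\varphi\to0$, there is a set $\mathcal C\subset\mathbb R^{d_1\times p}$ of at least $\varphi^{-(1-4\delta)P}$ matrices, each of operator norm at most one, such that all distinct $W,W'\in\mathcal C$ satisfy*
$$\mathbb P_z\big(\operatorname{dist}(W'\hat z,\mathbb RW\hat z)\le\varphi\big)\le\varphi^{50}.\tag{3}$$

*Proof.* Draw $W,W'$ independently with $\mathcal N(0,1/(9d))$ entries, conditioned on having operator norm at most one. This condition has probability at least $1/2$.

Draw $m=\lceil(1-\delta)p\rceil$ independent queries. Let $\tau_j$ be the distance from $\hat z_j$ to the span of its predecessors. Let $E$ be the event that, for every $j$, the event in (3) holds at $z_j$ and $\tau_j>\varphi^\delta$.

For $p=1$ we have $\tau_1=1$. For $p=d$, $\tau_j$ is the length of the projection of a uniform unit vector on at least $\delta d$ dimensions. Conditionally on the past,
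$$\mathbb P(\tau_j\le\varphi^\delta)\le(C\varphi^\delta)^{\delta d}\le\varphi^{50}/2.$$
So if $(W,W')$ violates (3), then $\mathbb P(E\mid W,W')\ge(\varphi^{50}/2)^m$.

Now fix $W$ and the queries, and drop the conditioning on $W'$ at the cost of a factor 2. Given its predecessors, $W'\hat z_j$ is Gaussian with covariance $\tau_j^2I/(9d)$. It lies within $\varphi$ of a given line with probability at most $(C\varphi/\tau_j)^{d_1-1}$. Comparing the two bounds on $E$, the pair violates (3) with probability at most
$$2(2\varphi^{-50})^m(C\varphi^{1-\delta})^{(d_1-1)m}\le\varphi^{(1-3\delta)P}.$$
Sample $2\lceil\varphi^{-(1-4\delta)P}\rceil$ matrices and delete one from each violating ordered pair. In expectation, fewer than half are deleted. ∎

Call $z$ *good* for a bounded set of codewords if the vectors $W\hat z$ have norms at least $\varphi$, and the sine of the angle between any two is at least $\varphi$. By (3), $z$ is good with probability $1-O(\varphi^{50})$.

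For the rest of this appendix, $\varphi=\Gamma^{-1+\delta}$ and $\eta=\Gamma^{-40}$. Let $\kappa_W$ and $\mathrm{gap}_W$ be the maximizer and gap of $g^W=XW\hat z/\|W\hat z\|$.

**Lemma 7.** *For any set of at most $2H$ codewords, the joint law of the pairs $(\kappa_W,\mathrm{gap}_W)$ is within $O(\eta)$ in total variation of the product of its marginals.*

*Proof.* Since $\varphi^{50}\le\eta$, we may fix a good $z$. Choose $t$ with $\mathbb P(\mathcal N(0,1)>t)=\Gamma/L$. The correlation of two distinct scores satisfies $2/(1+|\rho|)\ge1+\varphi^2/4$. Hypercontractivity gives
$$\mathbb P(g_k^W>t,\ g_k^{W'}>t)\le\Gamma^2L^{-1-\varphi^2/4},$$
and the same bound holds for independent scores.

Compare the law of $(g^W_k\mathbf 1\{g^W_k>t\})_W$ with the product of its marginals. Two laws with equal marginals differ in total variation by at most a constant times the mass they give to vectors with two or more nonzero coordinates. Summing over the $L$ independent tokens gives distance at most $C\Gamma^2e^{-\Gamma^{2\delta}/4}$.

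Finally, each codeword has at least two scores above $t$, except with probability $O(\Gamma e^{-\Gamma})$. These scores determine $(\kappa_W,\mathrm{gap}_W)$. ∎

In particular, distinct codewords select distinct tokens with probability $1-O(\eta)$. For $H=1$, the events $\{yv_{\kappa_W,1}<2\gamma\}$ therefore satisfy Lemma 4(b) with $a=\alpha/(1-5\delta)$. Letting $\delta\downarrow0$ and using part 2 proves part 3.

### C.2 The capacities of the heads add

Let $\alpha<1-5\delta$. Choose disjoint sets $\mathcal C_1,\dots,\mathcal C_H\subset\mathcal C$ of a common size $N\ge\Gamma^{(1-5\delta)P}$. A tuple $\mathbf W\in\prod_h\mathcal C_h$ *succeeds* on a sample if
$$\|W_h\hat z\|\ge\varphi\ \text{ and }\ \mathrm{gap}_{W_h}\ge\Gamma^{-2}\ \text{ for all }h,\qquad y\sum_hv_{\kappa_{W_h},h}\ge2\gamma.$$
By Lemmas 1(a) and 7, this has probability $\varrho+O(\eta)$, where $\varrho\to1/2$ does not depend on the tuple.

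We sort pairs of tuples by their number $j$ of shared codewords, as for sparse regression codes (Venkataramanan et al., 2014). If $j=0$, both succeed with probability $\varrho^2+O(\eta)$. If $j\ge1$, condition on the keys and the query. Outside an event of probability $O(\eta)$, the two sums of values are Gaussian with correlation $j/H$. Both tuples therefore succeed with probability at most
$$\tfrac14\big(1+\tfrac2\pi\arcsin(j/H)\big)+O(\eta).$$

For $x\in[0,1]$,
$$1+\tfrac2\pi\arcsin x\le1+\tfrac2\pi x+(1-\tfrac2\pi)x^3\le2^x.\tag{4}$$
The first inequality holds because the Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. For the second, consider $(2^x-1)/x-\frac2\pi-(1-\frac2\pi)x^2$. It is positive at $0$ and vanishes at $1$. It is concave, since its second derivative is at most $\frac23(\log2)^3-2(1-\frac2\pi)<0$.

Let $Y$ count the tuples that succeed on every sample. Using (4) and $2^{n/H}\le\Gamma^{\alpha P}$,
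$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le e^{Cn\eta}\Big(1+\sum_{j=1}^H\binom HjN^{-j}2^{nj/H}e^{o(n)}\Big)=(1+o(1))e^{Cn\eta}.$$
Hence
$$\mathbb P(Y>0)\ge(1-o(1))e^{-Cn\eta}.\tag{5}$$
This proves part 1 when $n\le\Gamma^{39}$. From now on $n>\Gamma^{39}$, which implies $d\ge\Gamma^{19}$.

### C.3 From a small probability to exact interpolation

Put $M_i(\mathbf W)=\max_{h,k}|\langle x_{ik},W_h\hat z_i\rangle|$, and define
$$c_i(\mathbf W)=(1+M_i^2/\Gamma^2)\,\mathbf 1\{\mathbf W\text{ fails on sample }i\},\qquad\Phi=\min_{\mathbf W}\sum_ic_i(\mathbf W).$$
For fixed $\mathbf W$, Jensen's inequality gives $\mathbb Ee^{c_i/4}\le e^{1/4}(\sqrt2HL)^{1/\Gamma^2}\le C$.

Let $\Phi_{-i}$ and $\mathbf W_{-i}$ be the minimum and a minimizer without sample $i$. Then $0\le\Phi-\Phi_{-i}\le c_i(\mathbf W_{-i})$, and $\mathbf W_{-i}$ is independent of sample $i$. The Doob martingale of $\Phi$ thus has conditionally subexponential increments with bounded parameters. Also $\mathbb E\Phi\le Cn$. Bernstein's inequality for martingales gives
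$$\mathbb P(\Phi=0)\le e^{-c(\mathbb E\Phi)^2/n}.$$
With (5), this yields $\mathbb E\Phi\le Cn\Gamma^{-39/2}$. Therefore $\Phi\le P\Gamma^{-18}$ w.h.p.

Fix a minimizer and let $I$ be its set of failures. We repair them with the spare coordinates, in the manner of Kim and Roche (1998). Since $n\le L^3$, w.h.p. every sample has a token $k_i$ with $y_iv_{ik_i,h}\ge1$ for all $h$. Add to every head the matrix
$$U=\frac2{d_2}\sum_{i\in I}T_i\,\xi_{ik_i}\hat z_i^\top,\qquad T_i=4(M_i+\Gamma).$$
Note that $\sum_{i\in I}T_i^2\le32\Gamma^2\Phi$, and that $I,T_i,k_i$ are independent of the spare coordinates.

W.h.p., all $\|\xi_{jk}\|^2/d_2$ lie in $[\frac12,2]$, and $\langle\hat z_i,\hat z_j\rangle^2\le C\Gamma^2/p$ for all $i\ne j$. Consider the added score $\langle\xi_{jk},U\hat z_j\rangle$.

- Given $\xi_{jk}$ and the non-spare data, the terms $i\ne j$ sum to a centered Gaussian of variance at most $C\Gamma^4\Phi/P\le C\Gamma^{-14}$. W.h.p. this sum is $O(\Gamma^{-6})$ for all $nL$ pairs $(j,k)$.
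- For $j\in I$, the term $i=j$ is at least $T_j$ at $k=k_j$. W.h.p. it is at most $CT_j\Gamma/\sqrt d\le T_j/4$ at every other token, for all such $j$.

On a successful sample, the unnormalized gaps are at least $\varphi\Gamma^{-2}\ge\Gamma^{-3}$, so no selection changes. On a failed sample, $\frac34T_j>2M_j+1$, so every head now selects $k_j$. All samples then have margin at least $2\gamma$. ∎

## D Proof of Theorem 2

Decreasing the margin can only decrease the error. It remains to prove the lower bounds on $\mathcal E^*_\gamma$.

### D.1 An algebraic surrogate

Let $r$ be the least even integer exceeding $\Gamma^{11}$. Define $\tilde F_\theta$ by changing each head of (1) as follows.

- If $\|W_h\|>B$, use the linear form $\langle w_h,x_\kappa\rangle$ of Lemma 5.
- Otherwise, replace each exponential in the softmax by its Taylor polynomial of degree $r$. This polynomial is positive on $\mathbb R$.

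**Lemma 8.** *(a) The functions $\operatorname{sign}\tilde F_\theta$ realize at most $(\Gamma N/P)^{C_0HP}$ label vectors on any $N\ge n$ inputs, with $C_0$ absolute.*

*(b) The events $\{|F_\theta-\tilde F_\theta|>e^{-\Gamma^3/4}\}$ are negligible.*

*(c) For $H=1$ and $\|w\|=1$, the events $\{\operatorname{sign}F_\theta\ne\operatorname{sign}\tilde F_\theta\}$ are negligible.*

*Proof.* (a) There are at most $(1+\Gamma^{15P})^H$ ways to fix the large heads and their net points. After clearing denominators, each sign is that of a polynomial of degree at most $Hr+1$ in at most $3HP$ variables. Apply Warren's bound.

(b) Lemma 5 handles the large heads. For the others, Lemma 2 lets us assume $[W]\le\Gamma^9$ and $[w]\le\Gamma^3$. Each exponential then has relative error at most
$$e^{2\Gamma^9}(e\Gamma^9/r)^r\le\tau:=e^{-\Gamma^{10}}.$$
The output of the head changes by at most $C\Gamma^3\tau$.

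(c) We work outside the negligible events above. A disagreement forces $|b|\le2\Gamma^3$.

Suppose $\|W\|>B$, and round $b$ to a multiple $b^1$ of $\Gamma^{-2}$. A disagreement forces $|\langle w^1,x_\kappa\rangle+b^1|\le2\Gamma^{-2}$. Given $z$, the variable $\langle w^1,x_\kappa\rangle$ is a linear combination of a Gaussian maximum and an independent normal, with coefficient vector of norm at least $1/2$. Its density is at most $C\Gamma$ by Lemma 1(a). Lemma 3 applies.

Suppose $\|W\|\le B$, and consider the numerator
$$G_\theta=\sum_k(\langle w,x_k\rangle+b)\,e^{\langle x_k,Wz\rangle}.$$
A disagreement forces $|G_\theta|\le CL\Gamma^3e^{\Gamma^9}\tau$. Take a $\tau$-net of the parameter set, of size at most $\tau^{-4P}$. By Lemma 2, outside negligible events the nearest net point $\theta'$ then satisfies
$$|G_{\theta'}|\le\tau^{1/2},\qquad[W']\le2\Gamma^9,\qquad[w']\le2\Gamma^3.\tag{6}$$

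To bound the probability of (6), condition on everything except $v=\langle w',x_1\rangle$. Then $G_{\theta'}=c_1+(v+b')e^{av+c_2}$. This function of $v$ has at most two monotone pieces, and its derivative is $(1+a(v+b'))e^{av+c_2}$.

On (6) we have $|v+b'|\le4\Gamma^3$. In this range, $|1+a(v+b')|\le\tau^{1/4}$ requires $|a|\ge1/(8\Gamma^3)$, and so confines $v$ to an interval of length $16\Gamma^3\tau^{1/4}$. Elsewhere on (6), the derivative has modulus at least $\tau^{1/4}e^{-2\Gamma^9}$. Hence (6) has probability at most $\tau^{1/5}$.

The probability that some net point satisfies (6) on $\varepsilon n$ samples is at most $\tau^{-4P}2^n\tau^{\varepsilon n/5}$. This tends to zero because $n/P\to\infty$. ∎

Lemmas 8 and 4(a) prove part 2 of Theorem 2. For $\gamma=L^{-K}$ we use $e^{-\Gamma^3/4}<\gamma$. For $H=1$ and $\gamma=0$ we rescale to $\|w\|=1$, and add the two constant label vectors to cover $w=0$.

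### D.2 The exact constant at zero margin

Now let $H=p=1$ and $\theta=(q,w,b)$, with $\|w\|=1$.

**Lemma 9.** *There is a set of $\Gamma^{(1+o(1))d}$ planes in $\mathbb R^d$ with the following property. For every $\theta$ there is a $\theta^\circ=(q^\circ,w^\circ,b)$, with $\|q^\circ\|\le\Gamma^2$, $\|w^\circ\|=1$ and both vectors in one of the planes, such that*
$$\sup_\theta\mathbb P(\operatorname{sign}F_\theta\ne\operatorname{sign}F_{\theta^\circ})\to0.$$

*Proof.* Write $q=\beta e_1$ and $w=\cos\vartheta\,e_1+\sin\vartheta\,e_2$, with $\beta\ge0$ and $e_1,e_2$ orthonormal. Put $g=Xe_1$, $v=Xe_2$ and $s=\mathsf{softmax}(\beta g)$. As in Lemma 1 of Barnfield et al. (2025),
$$F_\theta=\cos\vartheta\,\langle s,g\rangle+\sin\vartheta\,\langle s,v\rangle+b,\qquad\langle s,v\rangle\mid g\sim\mathcal N(0,\|s\|^2).\tag{7}$$
Fix a large $A$ and set $\lambda=1/\log\Gamma$. We modify $\theta$ in three steps.

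**Step 1: cap the inverse temperature.** Let $\beta\ge A\Gamma$ and let $\kappa$ maximize $g$. Since $s_\kappa\ge\|s\|^2$, Lemma 1(b) shows that, with probability $1-O(A^{-1/2})$, both $s_\kappa(\beta)\ge1-A^{-1/2}$ and $s_\kappa(\beta/2)\ge1/2$. On this event,
$$0\le g_\kappa-\langle s,g\rangle\le\sum_k(g_\kappa-g_k)e^{-\beta(g_\kappa-g_k)}\le\frac{1}{\beta\,s_\kappa(\beta/2)}\le\frac2{A\Gamma}.$$
Moreover, $\langle s,v\rangle-v_\kappa$ is conditionally Gaussian with variance at most $4/A$.

Set $\sigma=\max\{|\cos\vartheta|/\Gamma,|\sin\vartheta|\}$. With probability $1-O(A^{-1/2})$, (7) is within $CA^{-1/4}\sigma$ of $\cos\vartheta\,g_\kappa+\sin\vartheta\,v_\kappa+b$. The latter does not depend on $\beta$ and has density at most $C/\sigma$. Replacing $\beta$ by $\min\{\beta,A\Gamma\}$ therefore changes the sign with probability $O(A^{-1/4})$.

**Step 2: round the value direction.** Choose $f$ within $\lambda$ of $e_2$ from a fixed net of the unit sphere. Replace $e_2$ by the normalized component of $f$ orthogonal to $e_1$. Given $g$, this replaces the Gaussian in (7) by one with the same variance and correlation $1-O(\lambda^2)$. The sign changes with probability $O(\sqrt\lambda)$. Now $q,w\in\operatorname{span}(f,e)$ for a unit vector $e\perp f$.

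**Step 3: round the plane.** Choose $e'$ within $\lambda/\Gamma$ of $e$ from a fixed net of the unit sphere of $f^\perp$. Let $R$ be the reflection exchanging $e$ and $e'$, or the identity if they coincide. It fixes $f$. Set $\theta^\circ=(Rq,Rw,b)$. There are at most $(9\Gamma/\lambda^2)^d$ planes $\operatorname{span}(f,e')$.

Identify $\operatorname{span}(f,e)$ with $\mathbb R^2$, and let $u_k$ be the projection of $x_k$ on it. Define
$$\psi(u)=(\langle w,u\rangle+b)e^{\langle q,u\rangle},\qquad a(u)=w+(\langle w,u\rangle+b)q,$$
$$\Psi(u)=\Gamma^{-1}e^{\langle q,u\rangle}\big(\|a(u)\|+\beta/\Gamma\big),\qquad S^2=\sum_k\Psi(u_k)^2.$$
Then $G_\theta=\sum_k\psi(u_k)$ and $\|\nabla\psi\|\le\Gamma\Psi$. Since $a$ is $\beta$-Lipschitz, $\log\Psi$ is $(A+1)\Gamma$-Lipschitz. W.h.p. all $\|u_k\|\le3\Gamma$. We show that $G_\theta$ changes by much less than $S$, and is rarely much smaller than $S$.

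*The change is small.* Let $\Delta_k$ be the change in the $k$-th summand. The reflection moves $u_k$ by $|\langle e'-e,x_k\rangle|$. When $\|u_k\|\le3\Gamma$, this is at most $C\lambda(1+|\zeta_k|)/\Gamma$, for a standard normal $\zeta_k$ independent of $u_k$. The bounds on $\psi$ and $\Psi$ give
$$\mathbb E[\Delta_k^2\mid u_k]\le C_A\lambda^2\Psi(u_k)^2.$$
Thus $\sum_k\Delta_k^2=O_{\mathbb P}(\lambda^2S^2)$.

The pair $(x_k,Rx_k)$ is exchangeable, so the $\Delta_k$ are independent and symmetric. Conditioning on their absolute values gives $|\sum_k\Delta_k|=O_{\mathbb P}((\sum_k\Delta_k^2)^{1/2})$. Hence $|G_\theta-G_{\theta^\circ}|=O_{\mathbb P}(\lambda S)$, uniformly in $\theta$.

*The sum is not small.* Tile $\mathbb R^2$ by squares of side $1/\Gamma$, and condition on the square containing each $u_k$. We may assume that each of these meets the disc of radius $3\Gamma$. The $u_k$ remain independent, with densities within an absolute factor of uniform. Let $\Psi_k$ be the value of $\Psi$ at the center $u^0_k$ of the $k$-th square. Then $S_0=(\sum_k\Psi_k^2)^{1/2}$ is within a factor $C_A$ of $S$.

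On $[-\frac12,\frac12]^2$, the function $t\mapsto(\psi(u_k^0+t/\Gamma)-\psi(u_k^0))/\Psi_k$ vanishes at zero and has gradient
$$e^{\langle q/\Gamma,t\rangle}\big(a_0+\langle w,t\rangle a_1\big),\qquad\|q/\Gamma\|\le A,\quad\|w\|=1,\quad\|a_0\|+\|a_1\|=1.$$
These parameters range over a compact set, on which the gradient never vanishes identically. The closure of this family of functions is thus compact and consists of nonconstant analytic functions. Their level sets have measure zero. By compactness,
$$\sup_c\mathbb P(|\psi(u_k)-c|\le\varepsilon\Psi_k)\le\chi_A(\varepsilon),$$
where $\chi_A$ depends only on $A$ and $\chi_A(\varepsilon)\to0$ as $\varepsilon\to0$. In particular, $\psi(u_k)$ has variance at least $c_A\Psi_k^2$. Its range has length at most $C_A\Psi_k$.

If some $\Psi_k\ge\sqrt\varepsilon S_0$, conditioning on the other tokens gives $\mathbb P(|G_\theta|\le\varepsilon S_0)\le\chi_A(\sqrt\varepsilon)$. Otherwise the Berry–Esseen theorem bounds this probability by $C_A\sqrt\varepsilon$.

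A sign change requires $|G_\theta|\le|G_\theta-G_{\theta^\circ}|$. For fixed $A$, its probability therefore tends to zero uniformly in $\theta$. Finally, let $A\to\infty$ sufficiently slowly, with $A\le\Gamma$. ∎

By Lemmas 9 and 8(c), the events $\{\operatorname{sign}\tilde F_\theta\ne\operatorname{sign}\tilde F_{\theta^\circ}\}$ have uniformly vanishing probability. By Lemmas 8(a) and 3, they are negligible. Using Lemma 8(c) again, every $\operatorname{sign}F_\theta$ agrees with $\operatorname{sign}\tilde F_{\theta^\circ}$ on all but $o_{\mathbb P}(n)$ samples.

Within one plane, the latter is the sign of a polynomial of degree $r+1$ in five parameters. It realizes at most $(Crn)^5=e^{o(n)}$ label vectors. Over all planes there are $2^{n_\star+o(n)}$ vectors, and Lemma 4(a) proves part 1 of Theorem 2. ∎

## E Proof of Theorem 3

**The network can select the score nearest zero.** Fix $W$ and put $t_k=\langle x_k,Wz\rangle$. Let $Q(x,z,c)=(\varepsilon Wz,0,0)$, and let $V$ project on the last coordinate. With $u(t)=e^t/(L+e^t)$, the first layer returns
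$$\bar x_k^+=(x_k,0,u(\varepsilon t_k)),\qquad\bar x_0^+=(0,z,1+u(0)).$$
Choose the second query–key matrix to send $\bar x^+_0$ to $\varepsilon^{-3}(\varepsilon u'(0)Wz,0,-1)$. For fixed data, as $\varepsilon\to0$, the score of token $k$ is
$$\varepsilon^{-3}\big(\varepsilon u'(0)t_k-u(\varepsilon t_k)\big)=-\frac{u(0)}{\varepsilon^3}-\frac{u''(0)}{2\varepsilon}t_k^2+O(1).$$
Since $u''(0)>0$, the attention concentrates on $\kappa_W=\arg\min_k|t_k|$.

**Distinct codewords select distinct tokens.** Choose $\delta>0$ with $\alpha<1-5\delta$, and apply Lemma 6 with $\varphi=L^{-1+\delta}$. This gives at least $L^{(1-5\delta)d^2}\ge2^n$ codewords.

Fix two of them and a good $z$. Let $g,g'$ be their normalized scores, and put $t=L^{-1+\delta/2}$. Given $g$, the entry $g'_{\kappa_W}$ is Gaussian with standard deviation at least $\varphi$. Therefore
$$\mathbb P(\kappa_W=\kappa_{W'}\mid z)\le\mathbb P\big(\min_k|g'_k|>t\big)+\mathbb P\big(|g'_{\kappa_W}|\le t\big)\le e^{-ctL}+t/\varphi\to0.$$

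Let the readout return the value coordinate $v_{k,1}$, which is independent of the keys. The events $\{yv_{\kappa_W,1}\le2\gamma\}$ satisfy Lemma 4(b) with $a=1$. Hence some codeword has margin greater than $2\gamma$ on all but $o_{\mathbb P}(n)$ samples. Taking $\varepsilon$ small enough completes the proof. ∎
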